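\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\d}{{\rm d}}
\newcommand{\prca}{{\rm rca}_1^+}
\newcommand{\NNU}{\boldsymbol\nu}
\newcommand{\MMU}{\boldsymbol\mu}
\newcommand{\DELTA}{\boldsymbol\delta}
\newcommand{\bfY}{\boldsymbol Y}
\newcommand{\bfU}{\boldsymbol U}
\newcommand{\bfH}{\boldsymbol H}
\newcommand{\bfh}{\boldsymbol h}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bfs}{\boldsymbol\sigma}
\newcommand{\sP}{\mathscr P}
\newcommand{\sH}{\mathscr H}
\newcommand{\sR}{\mathscr R}
\newcommand{\Om}{\varOmega}
\newcommand{\eps}{\varepsilon}

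\begin{document}

\begin{center}
{\LARGE\bf A classification of natural metrizable\\[.4em]
relaxations of distributed controls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\small
{\bf Abstract.}
We study compactifications of the set of controls that depend on time and
space and take values in a compact set $B$. Every metrizable compactification
invariant under the rearrangements that map time slices to time slices is shown
to be a quotient of Roub\'\i\v cek's space of Young measures in time valued in
Young measures in space. If it is also invariant under needle variations, it is
automatically convex. If it is invariant under all pointwise substitutions of
the control value, and $B$ is path-connected or totally disconnected, it belongs
to one explicit chain $K_0\prec K_1\prec K_2\prec\dots\prec K_\infty$. Here
$K_1$ consists of the conventional Young measures and $K_\infty$ is
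Roub\'\i\v cek's space. The member $K_2$ gives an exact relaxation, with
existence of solutions, of stochastic parabolic systems with bounded Lipschitz
coefficients and a distributed control acting on a finite-dimensional Wiener
noise.
\end{quote}

\section{Introduction}\label{sec-int}

To relax an optimal control problem, one embeds the controls densely into a
compact space to which the data extend continuously. A finer space accepts more
nonlinearities. One also wants it metrizable, to work with sequences, and
convex, to derive a maximum principle. For parabolic problems on a bounded
domain $\Om\subset\R^d$ and a time interval $I=[0,T]$, the sets to be
compactified are
\begin{equation}\label{SU}
S=\{u:\Om\to B\ \text{measurable}\},\qquad
\bfU=\{u:I{\times}\Om\to B\ \text{measurable}\},
\end{equation}
both with the $L^1$-metric. Throughout, $B\subset\R^m$ is compact and has at
least two points.

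The conventional Young measures on $I{\times}\Om$ \cite{Young,Warga,RouBook}
form a convex metrizable compact, but functionals such as
$\int_I(\int_\Om u\,\d x)^2\d t$ do not extend to it. Fattorini's finitely
additive relaxed controls \cite{Fat} accept all bounded continuous
nonlinearities on $S$, at the price of metrizability. Roub\'\i\v cek \cite{Rou}
proposed an intermediate space ${\mathcal Y}(I;{\mathcal Y}(\Om;B))$, which is
convex and metrizable and accepts products of spatial integrals. It results
from one particular choice of a separable ring of functions on $S$. This leaves
open whether a better choice exists, and which other relaxations there are.

Some requirement is needed to make these questions meaningful, since any
countable family of bounded continuous functionals generates a metrizable
compactification. The constructions above use only the measures on $I$ and $\Om$
and the topology of $B$. We therefore call a compactification of $\bfU$
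\emph{covariant} if it is invariant under the measure-preserving rearrangements
of $I{\times}\Om$ that map time slices to time slices. We call it
\emph{natural} if it is also invariant under the Carath\'eodory substitutions
$u\mapsto\Theta(t,x,u(t,x))$.

The goal of this paper is to answer both questions for such compactifications.
Roub\'\i\v cek's space turns out to be the finest covariant metrizable one
(Theorem~\ref{thm-max}). For uniformly continuous functionals, metrizability can
be weakened to the mere possibility of extracting convergent subsequences, which
gives a converse to the fundamental theorem on Young measures. Convexity need
not be assumed: it follows as soon as needle variations extend too
(Proposition~\ref{prop-conv}). If $B$ is path-connected or totally disconnected,
for instance convex or finite, the natural metrizable compactifications are
exactly the spaces $K_n$, $0\le n\le\infty$, which record the joint
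distribution of the control at $n$ simultaneous points
(Theorem~\ref{thm-class}).

The higher members of this chain are needed even for purely local equations. If
the control multiplies a finite-dimensional Wiener noise, then chattering in
time and chattering in space have different effects, and $K_2$ is the space that
separates them. For bounded Lipschitz coefficients we prove that it yields an
exact relaxation, and that no coarser space serves all such equations
(Theorem~\ref{thm-spde}). The compactification method of stochastic control
\cite{ENJ,GS,BS} requires a compact control space, or a cost with compact
sublevel sets, on which the coefficients are continuous. For nonlinear
distributed controls it thus meets the obstacle described in \cite{Rou}.

Several ideas are borrowed. The closest relative of Theorem~\ref{thm-max} is the
computation by Ibarluc\'\i a and Megrelishvili \cite{IM} of maximal equivariant
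compactifications of homogeneous metric structures, for jointly continuous
actions. Our proof rests on a homogeneity property of the same kind. The use of
the Kre\u\i n-\v Smulian theorem in Proposition~\ref{prop-conv} follows an
argument from utility theory \cite{DMO}. Monomials are extracted by smoothing and
differentiation as in \cite{LLPS}. Multi-point Young measures appear, for a
different purpose, as the correlation measures of \cite{FLM}. We know of no
earlier classification of relaxations of this kind.

Section~\ref{sec-static} treats time-independent controls, and
Section~\ref{sec-time} contains the classification. The stochastic application
is in Section~\ref{sec-appl}. Section~\ref{sec-other} shows what happens when the
hypotheses are weakened.

\section{Young measures and polynomials on them}\label{sec-static}

We write $C(M)$ for the bounded continuous real functions on $M$. For a compact
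metric space $M$, let $\prca(M)$ be the set of Borel probability measures, and
let ${\mathcal Y}(\Om;M)$ be the set of weakly* measurable maps
$\nu:\Om\to\prca(M)$. It is a convex, weakly* compact, metrizable subset of
$L^1(\Om;C(M))^*$. We abbreviate
$$
Y:={\mathcal Y}(\Om;B).
$$
The embedding $\delta:S\to Y$, $\delta(u)_x=\delta_{u(x)}$, is continuous and
has dense range; see \cite{RouBook} for these facts.

In this section and the next, $\Om$ and $I$ matter only as measure spaces. After
normalization we identify each of them with $[0,1]$. The dyadic intervals of
length $2^{-k}$ are called \emph{$k$-cells}.

A \emph{rearrangement} is a map $u\mapsto u\circ g$, where $g$ is an invertible
measure-preserving transformation of $\Om$. A \emph{substitution} is a map
$u\mapsto\Theta(\cdot,u(\cdot))$, where $\Theta:\Om{\times}B\to B$ is measurable
in the first variable and continuous in the second. A \emph{needle variation} is
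the special substitution that replaces $u$ by a fixed $w\in S$ on a fixed
measurable set. All these maps extend continuously to $Y$, by
$\nu\mapsto\nu\circ g$ and by pushing $\nu_x$ forward under $\Theta(x,\cdot)$.

For $n\in\N$, let $\sP_n$ be the closure in $C(Y)$ of the space of functions
\begin{equation}\label{Pn}
\nu\mapsto\int_{\Om^n}\!\int_{B^n}h(x_1,\dots,x_n,b_1,\dots,b_n)\,
\nu_{x_1}(\d b_1)\cdots\nu_{x_n}(\d b_n)\,\d x_1\cdots\d x_n
\end{equation}
with $h\in L^1(\Om^n;C(B^n))$. Equivalently, $\sP_n$ is the closed span of the
products of at most $n$ functions $\nu\mapsto\langle\nu,h\rangle$ with
$h\in L^1(\Om;C(B))$. We put $\sP_0=\R$ and $\sP_\infty=C(Y)$. By the
Stone-Weierstrass theorem, $\bigcup_{n<\infty}\sP_n$ is dense in $\sP_\infty$.
Where indicated, we assume that
\begin{equation}\label{B}
B\ \text{ is path-connected or totally disconnected.}
\end{equation}

\begin{lemma}\label{lem-adm}
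Let $\sH\subset C(Y)$ be a closed linear subspace, invariant under composition
with rearrangements and substitutions. Then $\sH$ is invariant under composition
with each of the following maps $Y\to Y$:
\begin{enumerate}
\item[\rm(a)] averaging over the $k$-cells;
\item[\rm(b)] $\nu\mapsto(1{-}\theta)\nu+\theta\mu$, where $\mu\in Y$ and
$\theta:\Om\to[0,1]$ is measurable;
\item[\rm(c)] provided \eqref{B} holds, the map that leaves $\nu_x$ unchanged
outside a measurable set $A$ and replaces it on $A$ by
$\delta_a+\langle\nu_x,\lambda\rangle(\delta_b-\delta_a)$, where $a,b\in B$ and
$\lambda:B\to[0,1]$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a continuous map $R:Y\to Y$ admissible if $\sH\circ R\subset\sH$. Suppose
that admissible maps $R_j$ converge pointwise to a continuous $R$. For $v\in\sH$,
dominated convergence gives $v\circ R_j\to v\circ R$ weakly in $C(Y)$. Since
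$\sH$ is weakly closed, $R$ is admissible.

For (a), take $g$ that preserves each $k$-cell and is mixing on it. Then
$\nu\circ g^j$ converges to the cell average of $\nu$.

For (b) with $\mu=\delta(w)$, use needle variations on sets $E_j$ with
$1_{E_j}\to\theta$ weakly*. A general $\mu$ is a limit of such $\delta(w)$.

For (c), we choose continuous maps $\Theta_1,\dots,\Theta_L:B\to B$. If
$\gamma:\R\to B$ is continuous, equal to $a$ on $(-\infty,0]$ and to $b$ on
$[1,\infty)$, put $\Theta_l=\gamma(L\lambda-l+1)$. If $B$ is totally
disconnected, take a locally constant $\lambda_L$ with
$|\lambda_L-\lambda|\le1/L$, and put $\Theta_l=b$ where $\lambda_L\ge l/L$ and
$\Theta_l=a$ elsewhere. In both cases
\begin{equation}\label{kernel}
\frac1L\sum_{l=1}^L\delta_{\Theta_l(z)}\to\delta_a+\lambda(z)(\delta_b-\delta_a)
\quad\text{as }L\to\infty,\ \text{ uniformly in }z\in B.
\end{equation}
Split $A$ into $L$ sets and substitute by $\Theta_l$ on the $l$-th of them. Let
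their indicator functions tend weakly* to $1_A/L$. This shows that replacing
$\nu_x$ on $A$ by $\frac1L\sum_l(\Theta_l)_*\nu_x$ is admissible. Now use
\eqref{kernel}.
\end{proof}

\begin{proposition}[Invariant spaces of nonlinearities]\label{prop-static}
Let \eqref{B} hold. Every closed linear subspace $\sH\subset C(Y)$ that contains
the constants and is invariant under rearrangements and substitutions equals
$\sP_n$ for some $n\in\{0,1,\dots,\infty\}$.
\end{proposition}

\begin{proof}
Choose finite $1/k$-nets $B_k\subset B$. Let $Y_k$ be the finite-dimensional
polytope of Young measures that are constant on each $k$-cell and supported in
$B_k$. Define $\varPi_k:Y\to Y_k$ by averaging over the $k$-cells and then
replacing each measure $\rho$ by
$\sum_{b\in B_k}\langle\rho,\lambda_b\rangle\delta_b$. Here $(\lambda_b)$ is a
continuous partition of unity subordinate to the balls of radius $2/k$ around
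the points of $B_k$. For $h\in L^1(\Om;C(B))$ we have
$\langle\varPi_k\nu,h\rangle=\langle\nu,h_k\rangle$ with $h_k\to h$ in norm.
Hence $\varPi_k$ tends to the identity uniformly on $Y$.

Let $n_*$ be the supremum of the degrees of the restrictions $v|_{Y_k}$ over all
$v\in\sH$ and all $k$. A function that is not a polynomial has degree $\infty$.
For $v\in\sH$ we have $v\circ\varPi_k\in\sP_{n_*}$, so $\sH\subset\sP_{n_*}$. It
remains to show that $\sP_n\subset\sH$ for every finite $n$ with $1\le n\le n_*$.

Take $v\in\sH$ and $k$ such that $v|_{Y_k}$ is not a polynomial of degree less
than $n$. Let $\varrho$ be a smooth probability density with compact support in
the relative interior of $Y_k$. By Lemma~\ref{lem-adm}(b), the functions
$$
\nu\mapsto\int_{Y_k}v\big((1{-}\eps)\nu+\eps\mu\big)\varrho(\mu)\,\d\mu
$$
belong to $\sH$. They are smooth on $Y_k$ and tend to $v$ as $\eps\to0$. So we
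may assume that $v|_{Y_k}$ is smooth.

The tangent space of $Y_k$ is spanned by the vectors $1_X(\delta_b-\delta_a)$,
where $X$ is a $k$-cell and $a,b\in B_k$. Hence there are a relatively interior
point $\mu$ and vectors $e_i=1_{X_i}(\delta_{b_i}-\delta_{a_i})$ of this form,
not necessarily distinct, such that
$$
c:=\partial_{e_1}\cdots\partial_{e_n}v(\mu)\ne0.
$$
Let $A_i\subset X_i$ be pairwise disjoint sets of measure at most $\eta$, let
$\lambda_i:B\to[0,1]$ be continuous, and put
$m_i(\nu)=\int_{A_i}\langle\nu_x,\lambda_i\rangle\,\d x$. Since $\mu$ is an
interior point, for small $\eta$ there is $\mu'\in Y_k$ such that the Young
measure equal to $\delta_{a_i}$ on $A_i$ and to $\mu'$ elsewhere has cell
averages $\mu$.

For $s\in[0,1]^n$, apply Lemma~\ref{lem-adm}(c) on each $A_i$ with $a_i$, $b_i$
and $s_i\lambda_i$. Then insert $\mu'$ outside $\bigcup_iA_i$, and average over
the $k$-cells. We find that
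$$
\nu\mapsto v\Big(\mu+2^k\sum_{i=1}^ns_im_i(\nu)e_i\Big)
$$
belongs to $\sH$. Its mixed difference quotients in $s_1,\dots,s_n$ at $s=0$
converge uniformly in $\nu$ to $2^{kn}c\prod_im_i(\nu)$. Thus
$\prod_im_i\in\sH$.

A rearrangement removes the restriction $A_i\subset X_i$. The functions
$1_{A_1\times\dots\times A_n}\otimes\lambda_1\otimes\dots\otimes\lambda_n$ with
small disjoint $A_i$ span a dense subspace of $L^1(\Om^n;C(B^n))$, because the
diagonals of $\Om^n$ are null sets. Hence $\sP_n\subset\sH$.
\end{proof}

\section{Compactifications of time-dependent controls}\label{sec-time}

A \emph{compactification} of $\bfU$ is a compact Hausdorff space $K$ with a
continuous map $\iota:\bfU\to K$ that has dense range. We do not require $\iota$
to be injective. We say that $K$ is \emph{coarser} than $K'$, and write
$K\preceq K'$, if $\iota=\pi\circ\iota'$ for a continuous $\pi:K'\to K$. This is
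equivalent to $C(K)\circ\iota\subset C(K')\circ\iota'$. Two compactifications are
identified if each is coarser than the other. We say that $K$ is
\emph{invariant} under $R:\bfU\to\bfU$ if $\iota\circ R=\overline R\circ\iota$
for some continuous $\overline R:K\to K$.

Let $G$ be the group of invertible measure-preserving transformations of
$I{\times}\Om$, modulo null sets, that map the $\sigma$-algebra of the sets
$E{\times}\Om$ onto itself. These are the skew products
\begin{equation}\label{G}
g(t,x)=\big(\tau(t),g_t(x)\big)
\end{equation}
with $\tau$ and almost all $g_t$ invertible and measure preserving.
Substitutions and needle variations on $\bfU$ are defined as before, with
$I{\times}\Om$ in place of $\Om$. A compactification is \emph{covariant} if it is
invariant under $u\mapsto u\circ g$ for each $g\in G$. No continuity with respect
to $g$ is assumed. It is \emph{natural} if it is covariant and invariant under
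all substitutions.

Roub\'\i\v cek's space is
$$
\bfY:={\mathcal Y}(I;Y)\subset L^1(I;C(Y))^*,
$$
with $\DELTA(u)_t$ the Dirac mass at $\delta(u(t,\cdot))$. It is a convex
metrizable compactification of $\bfU$, and $\DELTA$ is a homeomorphic embedding
\cite[Sect.\,3]{Rou}. For $n\in\N$, let $K_n$ be the image of $\bfY$ in
${\mathcal Y}(I{\times}\Om^n;B^n)$ under the continuous affine map
$\NNU\mapsto\kappa$ given by
\begin{equation}\label{Kn}
\kappa_{t,x_1,\dots,x_n}=\int_Y\nu_{x_1}\otimes\dots\otimes\nu_{x_n}\,\NNU_t(\d\nu).
\end{equation}
Thus $K_n$ identifies two elements of $\bfY$ when they agree on $L^1(I;\sP_n)$.
It is the compactification generated by the functionals
\begin{equation}\label{mono}
u\mapsto\int_I\!\int_{\Om^n}h\big(t,x_1,\dots,x_n,u(t,x_1),\dots,u(t,x_n)\big)
\,\d x_1\cdots\d x_n\,\d t
\end{equation}
with $h\in L^1(I{\times}\Om^n;C(B^n))$. In particular,
$K_1={\mathcal Y}(I{\times}\Om;B)$. Let $K_0$ be a point and $K_\infty=\bfY$.

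The functionals \eqref{mono} are uniformly continuous on $\bfU$, and together,
for all $n$, they generate $C(\bfY)$. For each $n$ they form a class preserved by
$G$ and by substitutions. Hence every $K_n$, $0\le n\le\infty$, is natural. We
denote the extended action of $G$ on $\bfY$ by $\NNU\mapsto\NNU\circ g$.

We equip $G$ with the weak topology, in which $g\mapsto w\circ g$ is continuous
into $L^1$ for every integrable $w$. It is a closed subgroup of the group of all
invertible measure-preserving transformations, and so it is a Polish group. Let
$G_k$ be the subgroup that preserves every product of two $k$-cells. Every
neighbourhood of the identity contains some $G_k$.

To describe the orbits of $G_k$, give $\prca(B)$ the Kantorovich-Wasserstein
metric $W_1$, and give $Z_k=\prca(B)^{2^k}$ the mean of the metrics of its
factors. Let $p_k:Y\to Z_k$ list the averages of a Young measure over the
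$k$-cells. For $\NNU\in\bfY$ and a $k$-cell $J\subset I$, let
$\NNU^J\in\prca(Z_k)$ be the average of $(p_k)_*\NNU_t$ over $t\in J$. Then
$$
D_k(\NNU,\MMU):=2^{-k}\sum_JW_1(\NNU^J,\MMU^J)
$$
is a continuous pseudometric on $\bfY$. In its arguments we write $u$ for
$\DELTA(u)$.

\begin{lemma}\label{lem-rearr}
Let $u,w\in\bfU$, $\NNU\in\bfY$ and $k\in\N$. Then:
\begin{enumerate}
\item[\rm(a)] $\inf_{g\in G_k}\|u\circ g-w\|_{L^1}\le D_k(u,w)$;
\item[\rm(b)] there is $w_0\in\bfU$ with $D_k(w_0,\NNU)=0$;
\item[\rm(c)] $\sup_lD_l(\NNU\circ g,\NNU)\to0$ as $g$ tends to the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
A measurable family of probability measures on a compact metric space is the
family of laws of a jointly measurable function of a uniform random variable
\cite[Lemma~3.22]{Kal}. We use this twice, taking the limit of cell averages as a
jointly measurable version of $(\nu,x)\mapsto\nu_x$. We obtain a measurable
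$\hat u:I{\times}\Om{\times}[0,1]^2\to B$ that represents $\NNU$ in the following
sense: if $\nu^{t,\omega}_x$ is the law of $\hat u(t,x,\omega,\cdot)$, then
$\NNU_t$ is the law of $\omega\mapsto\nu^{t,\omega}\in Y$. If $\hat w$ represents
$\MMU$, the common variables provide couplings at both levels, so
\begin{equation}\label{coupling}
D_l(\NNU,\MMU)\le\|\hat u-\hat w\|_{L^1}\quad\text{for all }l.
\end{equation}
Since $\hat u(g(t,x),\omega,\omega')$ represents $\NNU\circ g$, this proves (c).

For (b), take a measure-preserving map $(\alpha,\beta):[0,1]\to[0,1]^2$ such that
$\alpha$ maps each $k$-cell into itself, and put
$w_0(t,x)=\hat u(\alpha(t),\alpha(x),\beta(t),\beta(x))$. Then
$p_k(\delta(w_0(t,\cdot)))=p_k(\nu^{\alpha(t),\beta(t)})$. For $t$ uniform in a
$k$-cell $J$, this has the law $\NNU^J$.

By \eqref{coupling}, both sides of (a) are Lipschitz in $(u,w)$. So we may assume
that $u$ and $w$ are constant on products of $l$-cells for some $l\ge k$. Every
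measure entering $D_k(u,w)$ is then an average of $2^{l-k}$ Dirac masses. By
Birkhoff's theorem on doubly stochastic matrices, each of the transport problems
is solved by a permutation. The outer problems give a permutation $\tau$ of the
$l$-cells of $I$. For each pair of cells matched by $\tau$, the inner problems
give a permutation $g_t$ of the $l$-cells of $\Om$. All these permutations
preserve the $k$-cells, and \eqref{G} satisfies
$\|u\circ g-w\|_{L^1}=D_k(u,w)$.
\end{proof}

For $F\in C(\bfU)$ and $g\in G$, put $F_g(u)=F(u\circ g)$.

\begin{theorem}[The finest covariant relaxation]\label{thm-max}
For $F\in C(\bfU)$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $F$ extends continuously to $\bfY$;
\item[\rm(ii)] the set $\{F_g;\ g\in G\}$ is separable in the supremum norm;
\item[\rm(iii)] $F$ is uniformly continuous, and every sequence in $\bfU$ has a
subsequence along which all $F_g$, $g\in G$, converge.
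\end{enumerate}
Consequently, a covariant compactification $K$ is coarser than $\bfY$ if it is
metrizable, and also if it is sequentially compact and $\iota$ is uniformly
continuous.
\end{theorem}

\begin{proof}
Since $\bfY$ is covariant and metrizable and $\DELTA$ is uniformly continuous,
(i) implies (ii) and (iii). For the converse implications, suppose that (i)
fails. Then there are $\NNU\in\bfY$, $c>0$, and sequences with
\begin{equation}\label{osc}
\DELTA(u_j)\to\NNU,\qquad\DELTA(u_j')\to\NNU,\qquad|F(u_j)-F(u_j')|\ge c.
\end{equation}
Fix $0<\eps<c/6$.

Assume (ii), and let $\{F_{g_i}\}_{i\in\N}$ be dense in the orbit. The sets
$\{g;\ \|F_g-F_{g_i}\|\le\eps\}$ cover $G$. They are closed, because
$g\mapsto F_g(u)$ is continuous for each $u$. By Baire's theorem, one of them
contains a coset $g_0G_k$. As $u\mapsto u\circ g_0$ maps $\bfU$ onto itself, we
get
\begin{equation}\label{ruc}
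|F(u\circ g)-F(u)|\le2\eps\quad\text{for all }u\in\bfU,\ g\in G_k.
\end{equation}
Take $w_0$ from Lemma~\ref{lem-rearr}(b). Then $D_k(u_j,w_0)\to0$, so by
Lemma~\ref{lem-rearr}(a) suitable $G_k$-rearrangements of $u_j$ converge to $w_0$
in $L^1$. By \eqref{ruc} and the continuity of $F$ at $w_0$, we have
$\limsup_j|F(u_j)-F(w_0)|\le2\eps$. The same holds for $u_j'$, which contradicts
\eqref{osc}.

Assume (iii), and pass to a subsequence along which $F_g(u_j)$ converges for
every $g$. Choose $\eta>0$ such that $F$ differs by at most $\eps$ at points
less than $\eta$ apart. By Lemma~\ref{lem-rearr}(c), there is a nonempty open
$O\subset G$ on which $\sup_lD_l(\NNU\circ g,\NNU)<\eta$. The closed sets
$$
C_i=\{g\in G;\ |F_g(u_j)-F_g(u_i)|\le\eps\ \text{ for all }j\ge i\}
$$
cover $G$, so some $C_i$ has an interior point $g_0\in O$. Put $a=F_{g_0}(u_i)$.
Since $g\mapsto F_g(u_i)$ is continuous, there is $k$ such that
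$$
|F(u_j\circ g_0\circ g)-a|\le2\eps\quad\text{for all }j\ge i,\ g\in G_k.
$$
Both $D_k(u_j\circ g_0,u_j)$ and $D_k(u_j\circ g_0,u_j')$ tend to
$D_k(\NNU\circ g_0,\NNU)<\eta$. Lemma~\ref{lem-rearr}(a) therefore gives
$|F(u_j)-a|\le3\eps$ and $|F(u_j')-a|\le3\eps$ for large $j$. This again
contradicts \eqref{osc}.

For the last assertion, note that every $F\in C(K)\circ\iota$ satisfies (ii) in
the first case and (iii) in the second.
\end{proof}

Next we add needle variations, still for an arbitrary compact $B$.

\begin{proposition}[Convexity is automatic]\label{prop-conv}
Let $K$ be a metrizable covariant compactification, invariant under needle
variations. Then there is a closed linear subspace $\sH\subset C(Y)$, containing
the constants, such that $K$ is the image of $\bfY$ under restriction to
$L^1(I;\sH)$. In particular, $K$ is a convex compact. This is the only structure
of a compact convex subset of a locally convex space on $K$ for which the
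extended needle variations are affine.
\end{proposition}

\begin{proof}
Let $\pi:\bfY\to K$ be given by Theorem~\ref{thm-max}, and write
$\NNU\sim\NNU'$ if $\pi(\NNU)=\pi(\NNU')$. This equivalence relation is closed.
It is preserved by $G$ and by needle variations.

Insert $w\in\bfU$ on sets $E_j{\times}\Om$, where $1_{E_j}$ tends weakly* to a
constant $\theta\in[0,1]$. These needle variations converge pointwise on $\bfY$
to $\NNU\mapsto(1{-}\theta)\NNU+\theta\DELTA(w)$. By the density of
$\DELTA(\bfU)$,
\begin{equation}\label{congr}
\NNU\sim\NNU'\quad\Longrightarrow\quad
(1{-}\theta)\NNU+\theta\MMU\sim(1{-}\theta)\NNU'+\theta\MMU
\quad\text{for all }\MMU\in\bfY.
\end{equation}
Using \eqref{congr} twice, we see that the weakly* compact symmetric set
$N_0=\{\NNU'-\NNU;\ \NNU\sim\NNU'\}$ is convex. So $N=\bigcup_{c>0}cN_0$ is a
linear subspace.

We claim that $\MMU,\MMU'\in\bfY$ and $\MMU'-\MMU\in N$ imply $\MMU\sim\MMU'$.
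Write $\MMU'-\MMU=c(\NNU'-\NNU)$ with $\NNU\sim\NNU'$ and $c>0$. For $0<\eps<1$
and $0\le s\le1$, put
$$
\gamma(s)=(1{-}\eps)\big(\MMU+s(\MMU'-\MMU)\big)+\eps\NNU.
$$
By \eqref{congr}, $\gamma(s)\sim\gamma(s)+\eta(\NNU'-\NNU)$ for
$0\le\eta\le\eps$. Hence $\gamma(s)\sim\gamma(s')$ whenever
$0\le s'-s\le\eps/c$, and finitely many steps give $\gamma(0)\sim\gamma(1)$.
Letting $\eps\to0$ proves the claim.

Let $\rho\in N$ have norm at most $2$. For almost every $t$, the measure $\rho_t$
has total mass zero, so its positive and negative parts have equal mass at most
$1$. Adding to both the missing multiple of a fixed Dirac mass, we write $\rho$
as a difference of two elements of $\bfY$. By the claim, $\rho\in N_0$. Thus the
ball of radius $2$ in $N$ equals $N_0$, and the Kre\u\i n-\v Smulian theorem shows
that $N$ is weakly* closed. Let $\bfH\subset L^1(I;C(Y))$ be its annihilator.
Then $\NNU\sim\NNU'$ if and only if $\NNU$ and $\NNU'$ agree on $\bfH$.

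Put $\sH=\{v\in C(Y);\ 1\otimes v\in\bfH\}$. The space $\bfH$ is invariant under
rearrangements of $I$. It is also invariant under multiplication by $1_E(t)$, as
a needle variation on $(I{\setminus}E){\times}\Om$ shows. Hence
$L^1(I;\sH)\subset\bfH$. Conversely, let $\bfh\in\bfH$ and let $v$ be its mean
over a $k$-cell $J$. Averaging $1_J\bfh$ over the cyclic shifts of $I$ gives
$2^{-k}\otimes v\in\bfH$. So all cell means of $\bfh$ lie in $\sH$, and
$\bfH=L^1(I;\sH)$.

Finally, suppose that $K$ carries a convex structure as in the statement. Let
$m(a,b)$ be the midpoint for the structure inherited from $\bfY$. By the
derivation of \eqref{congr}, $m(\cdot,b)$ is an iterated pointwise limit of
needle variations. Hence the symmetric map $m$ is affine in each variable for the
given structure. Computing in that structure with $z=\frac12(a+b)$, we get
$$
z=m(z,z)=\tfrac14a+\tfrac14b+\tfrac12m(a,b).
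$$
So $m(a,b)=z$, and the two structures agree by continuity.
\end{proof}

\begin{theorem}[Classification]\label{thm-class}
Let \eqref{B} hold. The natural metrizable compactifications of $\bfU$ are exactly
$$
K_0\prec K_1\prec K_2\prec\dots\prec K_\infty={\mathcal Y}(I;{\mathcal Y}(\Om;B)),
$$
and these are pairwise distinct. The same list results if metrizability is
replaced by sequential compactness together with uniform continuity of $\iota$.
\end{theorem}

\begin{proof}
We have seen that each $K_n$ has all the stated properties. Conversely, let $K$
be natural. Under either hypothesis, $K$ is a Hausdorff continuous image of
$\bfY$ by Theorem~\ref{thm-max}, and hence metrizable. The space $\sH$ from the
proof of Proposition~\ref{prop-conv} is invariant under rearrangements and
substitutions on $\Om$, since these act on $\bfU$ as time-independent operations.
By Proposition~\ref{prop-static}, $\sH=\sP_n$ for some $n$, that is, $K=K_n$.

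To see that $K_n\ne K_{n+1}$, take $a\ne b$ in $B$ and two probability measures
on $[0,1]$ whose moments agree up to order $n$ but not at order $n{+}1$. Their
images under $s\mapsto(1{-}s)\delta_a+s\delta_b\in Y$ are time-independent
elements of $\bfY$. They are identified in $K_n$ but not in $K_{n+1}$.
\end{proof}

In particular, the choice of the ring made in \cite{Rou} is forced. Only
time-independent operations are needed to say this.

\begin{corollary}\label{cor-ring}
Let $\sR$ be a closed separable sub-ring of $C(S)$ that contains the constants and
is invariant under rearrangements of $\Om$. Then $\sR\subset C(Y)|_S$. If
\eqref{B} holds and $\sR$ is also invariant under substitutions, then $\sR=\R$ or
$\sR=C(Y)|_S$.
\end{corollary}

\begin{proof}
For $v\in\sR$, put $F(u)=\int_Iv(u(t,\cdot))\,\d t$. Then
$F_g(u)=\int_I\bfh(t)(u(t,\cdot))\,\d t$ with
$\bfh(t)=v(\,\cdot\circ g_{\tau^{-1}(t)})\in\sR$. The map $\bfh$ is strongly
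measurable by Pettis' theorem, since $\sR$ is separable and the point evaluations
are norming. As $L^1(I;\sR)$ is separable, $F$ satisfies
Theorem~\ref{thm-max}(ii) and extends to $\bfY$. Restricting this extension to
time-independent Dirac masses, we extend $v$ to $Y$. The second assertion follows
from Proposition~\ref{prop-static}, because $\sP_n$ is not a ring for
$1\le n<\infty$.
\end{proof}

\section{Application: optimal control of stochastic parabolic systems}
\label{sec-appl}

We return to a bounded domain $\Om\subset\R^d$ and to $I=[0,T]$. Let
$H=L^2(\Om;\R^q)$, with scalar product $(\cdot,\cdot)$, and let $\Delta$ be the
Dirichlet Laplacian. We consider the problem
\begin{equation}\label{P}
\left.\begin{array}{ll}
\text{Minimize}&\displaystyle\E\Big[\int_0^T\!\!\!\int_\Om\varphi(x,y,u)\,\d x\d t
+\int_\Om\phi(x,y(T))\,\d x\Big]\\[.9em]
\text{subject to}&\displaystyle\d y=\big(\Delta y+f(x,y,u)\big)\d t
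+\sum_{j=1}^r\sigma_j(x,y,u)\,\d W_j,\\[1.1em]
&y(0)=y_0\in H,\qquad u(t,x)\in B.
\end{array}\right\}
\end{equation}
The minimization is over all filtered probability spaces carrying an
$r$-dimensional Wiener process $W$ and a progressively measurable $S$-valued
process $u$. The state $y$ is the mild solution. We assume that
\begin{equation}\label{ass}
\begin{array}{l}
f,\sigma_j:\overline\Om{\times}\R^q{\times}B\to\R^q\ \text{ are bounded, continuous,
and uniformly Lipschitz in }y,\\
\varphi,\phi\ \text{ are continuous up to the boundary and bounded in modulus by }
C(1+|y|^2).
\end{array}
\end{equation}

For $y\in H$ and $\nu\in Y$, put $\bff(y,\nu)(x)=\int_Bf(x,y(x),b)\,\nu_x(\d b)$,
and define $\bfs_j$ in the same way. These maps are bounded, Lipschitz in $y$,
and continuous from $H{\times}Y$ into $H$ with its weak topology. Put also
$\boldsymbol\varphi(y,\nu)=\int_\Om\int_B\varphi(x,y(x),b)\,\nu_x(\d b)\,\d x$.

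We regard $\kappa\in K_2$ as a measurable map from $I$ into the image $Z$ of
$\prca(Y)$ in $\sP_2^*$. For $(\kappa,y)\in K_2{\times}C(I;H)$ and $\psi$ in the
domain of $\Delta$, define
\begin{align*}
M_t^\psi&=(y(t)-y_0,\psi)-\int_0^t\Big((y(s),\Delta\psi)
+\big\langle\kappa_s,(\bff(y(s),\cdot),\psi)\big\rangle\Big)\d s,\\
V_t^\psi&=\int_0^t\Big\langle\kappa_s,\sum_{j=1}^r(\bfs_j(y(s),\cdot),\psi)^2
\Big\rangle\,\d s,\\
{\mathcal J}&=\int_0^T\!\big\langle\kappa_t,\boldsymbol\varphi(y(t),\cdot)\big\rangle\,\d t
+\int_\Om\phi(x,y(T))\,\d x.
\end{align*}
The integrands paired with $\kappa$ depend continuously on $y$ as elements of
$L^1(I;\sP_2)$. So these three functions are continuous on $K_2{\times}C(I;H)$.
The square in $V^\psi$ is where two-point measures enter. We use the filtration
generated by the restrictions of $(\kappa,y)$ to $[0,t]$. The relaxed problem is
\begin{equation}\label{RP}
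\left.\begin{array}{ll}
\text{Minimize}&\int{\mathcal J}\,\d\mathbb P\ \text{ over probability measures }
\mathbb P\text{ on }K_2{\times}C(I;H)\\[.3em]
\text{subject to}&y(0)=y_0\ \ \mathbb P\text{-a.s., and each }M^\psi
\text{ is a }\mathbb P\text{-martingale}\\
&\text{with quadratic variation }V^\psi.
\end{array}\right\}
\end{equation}
The proof below follows the martingale-measure approach of \cite{ENJ,EM}, with
$Y$ as the compact control space.

\begin{theorem}[Exact relaxation by two-point measures]\label{thm-spde}
Let \eqref{ass} hold, and let $\iota$ be the embedding of $\bfU$ into $K_2$.
\begin{enumerate}
\item The measures admissible for \eqref{RP} form a weakly compact set. It is the
closure of the set of laws of the pairs $(\iota(u),y)$ admissible for \eqref{P}.
\item The problem \eqref{RP} has a solution, and $\min\eqref{RP}=\inf\eqref{P}$.
Its solutions are exactly the limits in law of minimizing sequences of \eqref{P}.
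\item Let $K$ be any compactification of $\bfU$. Suppose that, for $f=0$, $r=1$
and every continuous $\sigma_1=\sigma(x,u)$, the map sending a deterministic
control to the law of $y$ extends continuously to $K$. Then $K_2\preceq K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Limits are admissible.} The coefficients are bounded and $e^{t\Delta}$ is
compact for $t>0$. By the factorization method \cite[Chap.\,8]{DZ}, the laws of
all states of \eqref{P} are therefore tight in $C(I;H)$, and
$\E\sup_t\|y(t)\|^4$ is uniformly bounded. For these states, $M^\psi$ and
$(M^\psi)^2-V^\psi$ are martingales. Test this property with bounded continuous
functions of the past. By continuity and the moment bound, it passes to weak
limits. So the closure of the laws of $(\iota(u),y)$ is compact and consists of
admissible measures.

\emph{Representation of an admissible $\mathbb P$.} Limits of averages from the
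left give a predictable version of $\kappa_t$. The continuous surjection
$\prca(Y)\to Z$ of metrizable compacts has a Borel right inverse. Together with
\cite[Lemma~3.22]{Kal}, this gives a predictable $Y$-valued process
$\nu(t,\omega)$, depending measurably on a parameter $\omega\in[0,1]$, with
$$
\langle\kappa_t,v\rangle=\int_0^1v(\nu(t,\omega))\,\d\omega\quad\text{for }v\in\sP_2.
$$
Since the $\bfs_j$ are bounded in $H$, the $M^\psi$ are the coordinates of a
continuous square-integrable $H$-valued martingale. Its quadratic variation is
$\int\varPhi\varPhi^*\d t$, where $\varPhi(t):L^2(0,1;\R^r)\to H$ is the
Hilbert-Schmidt operator with kernel $(\bfs_j(y(t),\nu(t,\omega)))_j$. By the
representation theorem \cite[Thm.\,8.2]{DZ}, such a martingale is the integral of
$\varPhi$ against a cylindrical Wiener process on an enlarged space. Denote the
enlarged filtration by $({\mathcal F}_t)$. We thus have independent white noises
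$W_j$ on $I{\times}[0,1]$ such that
\begin{equation}\label{mild}
y(t)=e^{t\Delta}y_0+\int_0^t\!\!\int_0^1e^{(t-s)\Delta}
\Big[\bff(y(s),\nu)\,\d s\,\d\omega+\sum_j\bfs_j(y(s),\nu)\,W_j(\d s,\d\omega)\Big].
\end{equation}

\emph{Chattering.} Let $k$ run through the powers of $2$. Put $t_i=iT/k$ and
$J_l=(l/k,(l{+}1)/k]$ for $0\le l<k$. As $\delta(S)$ is dense in $Y$, there are
processes $w^k$ with $\delta(w^k)\to\nu$ in measure for
$\mathbb P\otimes\d t\otimes\d\omega$, where $w^k$ equals an
${\mathcal F}_{t_i}$-measurable $S$-valued variable $w^k_{il}$ on
$(t_i,t_{i+1}]{\times}J_l$. With $t_{il}=t_i+lT/k^2$ and $0<s\le T/k^2$, define
$$
u^k(t_{il}{+}s)=w^k_{il},\qquad
W_j^k(t_{il}{+}s)-W_j^k(t_{il})=W_j\big((t_i,t_i{+}ks]{\times}J_l\big),
\qquad W^k(0)=0.
$$
Consider the filtration that, for $t_i\le t<t_{i+1}$, is generated by
${\mathcal F}_{t_i}$ and by $W^k$ up to time $t$. For this filtration, $W^k$ is a
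Wiener process and $u^k$ is progressive. Let $y^k$ be the corresponding state.
Each $y^k(t_i)$ is ${\mathcal F}_{t_i}$-measurable.

Let $\underline s$ be the last point $t_i$ not exceeding $s$. Both $z=y$ and
$z=y^k$ satisfy
\begin{equation}\label{euler}
z(t_i)=e^{t_i\Delta}y_0+\!\int_0^{t_i}\!\!\!\int_0^1\!e^{(t_i-\underline s)\Delta}
\Big[\bff(z(\underline s),\delta(w^k))\,\d s\,\d\omega
+\sum_j\bfs_j(z(\underline s),\delta(w^k))\,W_j(\d s,\d\omega)\Big]+o(1)
\end{equation}
in mean square, uniformly in $i$. For $y^k$, the integral in \eqref{euler} is
exactly what results from its mild equation when the state and the semigroup are
frozen at $\underline s$. For $y$, we freeze them in \eqref{mild} and also replace
$\nu$ by $\delta(w^k)$.

The errors are estimated by the It\^o isometry. Times with $t_i-s<\eta$
contribute $O(\eta)$. For the other times, the semigroup is uniformly
norm-continuous on $[\eta,T]$, and the compact factor $e^{\eta\Delta}$ turns weak
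continuity of the coefficients in $\nu$ into norm continuity. The states are
equicontinuous in mean square, by tightness and the moment bound. Letting
$k\to\infty$ and then $\eta\to0$ proves \eqref{euler}.

Subtracting the two identities \eqref{euler} and applying the discrete Gronwall
inequality, we get $\max_i\E\|y^k(t_i)-y(t_i)\|^2\to0$. Moreover, for $v\in\sP_2$
and dyadic $t/T$, we have for large $k$
$$
\int_0^tv(\delta(u^k(s)))\,\d s=\int_0^t\!\!\int_0^1v(\delta(w^k))\,\d\omega\,\d s,
$$
which tends in probability to $\int_0^t\langle\kappa_s,v\rangle\,\d s$. By
tightness, the laws of $(\iota(u^k),y^k)$ converge to $\mathbb P$. This proves
assertion~1. Assertion~2 follows, since ${\mathcal J}$ is continuous and uniformly
integrable.

\emph{Necessity.} In the situation of assertion~3, $M_t^\psi$ is a continuous
function of $y$ alone. It is a centred Gaussian variable with variance
$$
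V_t^\psi(u)=\int_0^t\Big(\int_\Om\sigma(x,u(s,x))\cdot\psi(x)\,\d x\Big)^2\d s.
$$
Since $\E\cos M_t^\psi=\exp(-V_t^\psi/2)$ and $V_t^\psi$ is bounded, $V_t^\psi$
extends continuously to $K$. The integrands $\sigma\cdot\psi$ are dense in
$L^1(\Om;C(B))$. By polarization, all functionals from $L^1(I;\sP_2)$ extend to
$K$, so $K_2\preceq K$.
\end{proof}

\begin{example}[\textsl{Conventional Young measures do not give existence}]
Let $B=[-1,1]$, $y_0=0$, $\phi=0$, $\varphi=y_1^2-y_2^2$, and
$$
\d y_1=(\Delta y_1+u)\,\d t,\qquad\d y_2=\Delta y_2\,\d t+u\,\d W.
$$
Averaging these coefficients against a conventional Young measure gives nothing
but another ordinary control. By the It\^o isometry and the positivity of
$e^{s\Delta}$, the cost is at least
$$
\E\int_0^T\!\|y_1\|^2\d t-c_0,\qquad\text{where }\
c_0=\int_0^T\!\!\int_0^t\|e^{s\Delta}1\|^2\,\d s\,\d t>0.
$$
Fast switching in time between $u\equiv1$ and $u\equiv-1$ shows that the infimum
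is $-c_0$. It is attained in \eqref{RP} with
$\kappa_{t,x,x'}=\frac12\delta_{(1,1)}+\frac12\delta_{(-1,-1)}$. An ordinary
minimizer would have $y_1=0$, hence $u=0$ and cost $0$, so there is none. Fast
switching in space generates the same element of $K_1$, but its cost tends to $0$.
\end{example}

\begin{remark}[\textsl{Jump noise needs $K_\infty$}]
In assertion~3, replace $W$ by a Poisson process of unit rate. If
$\sigma\cdot\psi\ge0$, then
$$
\log\E\,e^{-M_t^\psi}=\int_0^t\big(e^{-(\sigma(\cdot,u(s)),\psi)}-1\big)\,\d s.
$$
These exponentials span a dense subalgebra of $C(Y)$. So a compactification to
which the laws of all $M_t^\psi$ extend continuously must be at least as fine as
Roub\'\i\v cek's.
\end{remark}

\section{Relaxation schemes with less invariance}\label{sec-other}

Measurable rearrangements may seem a strong symmetry to ask for. For the rings of
Corollary~\ref{cor-ring} and $d\ge2$, continuous changes of coordinates are
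enough, whereas smooth ones are not.

\begin{proposition}[Continuous changes of coordinates]
Let $d\ge2$, and let ${\mathcal M}$ be the group of volume-preserving
homeomorphisms of $\overline\Om$ that fix the boundary pointwise. Every separable
subset of $C(S)$ that is invariant under ${\mathcal M}$ lies in $C(Y)|_S$.
\end{proposition}

\begin{proof}
Let $v$ belong to this set, and let $\eps>0$. The group ${\mathcal M}$ is Polish
under uniform convergence. The Baire argument that led to \eqref{ruc} gives
$\eta>0$ such that $|v(u\circ g)-v(u)|\le\eps$ for all $u\in S$ whenever
$g\in{\mathcal M}$ moves points by less than $\eta$.

Cover $\Om$, up to a null set, by countably many disjoint open cubes of diameter
less than $\eta$. For $d\ge2$, the volume-preserving homeomorphisms of a cube that
fix its boundary are weakly dense among its invertible measure-preserving
transformations \cite{Oxt,AP}. So the inequality holds for every rearrangement
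that preserves each cube.

Given $\nu\in Y$, choose $w_0\in S$ whose distribution on each cube is the average
of $\nu$ over that cube. If $\delta(u_j)\to\nu$, the distributions of $u_j$ on each
cube converge to that of $w_0$. Hence suitable cube-preserving rearrangements of
$u_j$ converge to $w_0$ in $L^1$, and $\limsup_j|v(u_j)-v(w_0)|\le\eps$. Thus $v$
has zero oscillation at every point of $Y$.
\end{proof}

\begin{example}[\textsl{Smooth changes of coordinates}]
Let $d\ge2$. Consider the closed ring generated by the constants and the
functionals $u\mapsto(P\,h(\cdot,u),h'(\cdot,u))_{L^2}$. Here
$h,h'\in L^2(\Om;C(B))$, and $P$ is a classical pseudodifferential operator of
order zero whose kernel has compact support in $\Om{\times}\Om$. This ring is
separable, and it is invariant under substitutions and smooth volume-preserving
diffeomorphisms. It is not contained in $C(Y)|_S$, since it distinguishes
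laminates that have the same Young measure but different normals. It records
H-measures \cite{Tar}; see also \cite{Rin}.
\end{example}

\begin{remark}[\textsl{The remaining hypotheses}]
The \v Cech-Stone compactification of $\bfU$ is natural, so
Theorem~\ref{thm-max} needs some restriction on the size of $K$. For $B=[0,1]$ and
normalized measures, the map $u\mapsto\exp(2\pi{\rm i}\int_{I\times\Om}u)$ makes
the circle a covariant metrizable compactification. So
Proposition~\ref{prop-conv} needs the needle variations. For the same $B$, the set
$\bfU$ with its weak* topology is covariant and invariant under needle variations,
and it lies strictly between $K_0$ and $K_1$. So Theorem~\ref{thm-class} needs the
other substitutions.

Finally, let $B$ consist of two disjoint intervals. The spaces $K_n$, $n\ge1$,
built on the two-point set of components of $B$ are natural compactifications of
$\bfU$ outside the list. Hence \eqref{B} cannot simply be omitted.
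Theorem~\ref{thm-max} and Proposition~\ref{prop-conv} still apply to such sets.
Unbounded control sets are not treated here.
\end{remark}

\end{document}
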